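# Optimal Error Amplification in Risk-Aware Generalized Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized policy improvement (GPI) builds a policy for a new task from approximate evaluations of $n$ source policies. For the entropic utility, Gimelfarb et al. (2021) showed that an evaluation error $\varepsilon$ costs at most $2H\varepsilon$ over $H$ stages. We determine how much of the factor $H$ is necessary. Under the same hypotheses, a policy that remembers one source index loses at most $4(1-2^{-H})\varepsilon$ at every point of every trajectory. This constant is exactly optimal among deterministic policies, for every horizon and risk level. The memory is essential: with $m<n$ memory states, the optimal factor is $2H(n-m+1)/n+O(1)$. On $S$ states, however, a deterministic Markov policy attains $O(\sqrt{SH\log n})$, and $\Omega(\min\{H,\sqrt{SH}\})$ is unavoidable for Markov policies. Finally, the original risk-averse greedy policy amplifies the truncation error of mean-variance evaluation by only $\Theta(\sqrt H)$.

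## 1 Introduction

Transfer in reinforcement learning often proceeds in two steps. *Generalized policy evaluation* (GPE) estimates how well each stored policy would do on a new task. *Generalized policy improvement* (GPI) then combines the policies by acting greedily on these estimates [1]. Gimelfarb, Barreto, Sanner and Lee [2] extended this scheme to the entropic utility. Their main theorem says that the greedy policy is as good as every source, up to $2H\varepsilon$, when all estimates have error at most $\varepsilon$.

The factor $H$ matters particularly for risk-aware agents. Their utilities are commonly replaced by a mean-variance approximation, so $\varepsilon$ remains positive even with unlimited data. We ask for the best guarantee that any method can extract from such estimates.

**Contributions.** We remove the horizon from the main theorem of [2] (Theorem 1). We then find the trade-off between memory and error (Theorem 2), and give a square-root bound for Markov policies (Theorem 3). We also sharpen the guarantee for the unmodified mean-variance policy of [2] (Theorem 4). Each result has a lower bound that matches it exactly or nearly (Table 1).

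| Setting | Bound from [2] | Our upper bound | Our lower bound |
|---|---|---|---|
| At least $n$ memory states | $2H$ | $4(1-2^{-H})$ | $4(1-2^{-H})$ |
| $m<n$ memory states | $2H$ | $2H\frac{n-m+1}{n}+6$ | $2H\frac{n-m+1}{n}$ |
| Markov, $S$ states | $2H$ | $4+\sqrt{8SH\log(2n)}$ | $\frac19\min\{H,\sqrt{SH}\}$ |
| Greedy, mean-variance error | $2H$ | $O(\sqrt H)$ | $\Omega(\sqrt H)$ |

*Table 1: Worst-case loss divided by the evaluation error.*

**Related Work.** Policy switching [3], GPI [1] and max-aggregation [4] all improve on several policies at once. The later guarantees that we know for inexact evaluation retain a horizon factor. For example, Hussing et al. [5, Lemma 4.1] need a per-step tolerance of order $\varepsilon/H$ to lose $\varepsilon$, and Nikulski et al. [6] multiply the evaluation error by $2/(1-\gamma)$. Recent risk-aware work broadens the objectives that can be optimized [7, 8], which is a complementary question.

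The closest earlier idea is *confident approximate policy iteration* of Weisz et al. [9]. It changes a single policy only where the estimated advantage exceeds $2\varepsilon$, which yields a loss of $4\varepsilon$ in our sense when $n=1$. Iterating it requires evaluating each new policy, whereas in transfer only the sources are evaluated. Our Theorem 1 combines their test with the interruption argument for options [10], in the manner of hysteresis switching in adaptive control [11]. We add the optimal threshold schedule, and show that for $n\ge2$ a horizon-free bound requires memory.

Theorem 3 borrows exponential perturbations from online learning and graph decomposition [12, 13]. Theorem 4 uses the familiar quadratic surrogate for mean-variance objectives [14]. The lower bounds use a performance-difference expansion [15].

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has stages $h=1,\dots,H$, states $\mathcal S$, a finite action set $\mathcal A$, bounded rewards $r_h(s,a,s')$ and transitions $P_h(\cdot\mid s,a)$. As in [2], both may depend on the stage; our $H$ is their $T+1$. Write $[n]=\{1,\dots,n\}$.

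A deterministic policy with *$m$ memory states* consists of an initial memory and maps $\mathcal S\times[m]\to\mathcal A\times[m]$, one per stage, giving the action and the next memory. The case $m=1$ is that of Markov policies.

### 2.2 Entropic Utility Maximization

Let $U_\beta[X]=\beta^{-1}\log\mathbb E e^{\beta X}$, with $U_0[X]=\mathbb EX$. The backup

$$(\mathcal T_hv)(s,a)=U_\beta[r_h(s,a,s')+v(s')],\qquad s'\sim P_h(\cdot\mid s,a),$$

is monotone in $v$ and satisfies $\mathcal T_h(v+c)=\mathcal T_hv+c$ for constants $c$.

Given a history $\omega$ ending in $s_h$, let $V_h^\pi(\omega)$ be the utility of the rewards that $\pi$ collects from stage $h$ on. A deterministic Markov policy satisfies

$$Q_h^\pi=\mathcal T_hV_{h+1}^\pi,\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),\qquad V^\pi_{H+1}=0.$$

Policies with memory satisfy the same recursion on $\mathcal S\times[m]$.

### 2.3 Transfer Learning

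We are given deterministic Markov sources $\pi^1,\dots,\pi^n$, with utilities $Q^i_h,V^i_h$ on the target task, and estimates such that

$$|\tilde Q_h^i(s,a)-Q_h^i(s,a)|\le\varepsilon\qquad\text{for all }i,h,s,a.\tag{1}$$

Put $\tilde V_h^i(s)=\tilde Q_h^i(s,\pi_h^i(s))$ and $V_h^{\max}(s)=\max_{i,a}Q_h^i(s,a)$. The *loss* of $\pi$ is

$$\mathcal L(\pi)=\sup_{h,\omega}\big[V_h^{\max}(s_h)-V_h^\pi(\omega)\big],$$

where $\omega$ ranges over the histories that $\pi$ can generate from any initial state. The induction behind [2, Theorem 1] gives $\mathcal L\le2H\varepsilon$ for the greedy policy

$$\pi_h(s)\in\arg\max_a\max_i\tilde Q_h^i(s,a).\tag{2}$$

Each upper bound $\mathcal L(\pi)\le L$ below is proved at every state and every memory value. One backup then puts it in the form stated in [2]:

$$Q_h^\pi(s,a)\ge\max_iQ_h^i(s,a)-L\qquad\text{for all }h,s,a.\tag{3}$$

## 3 Risk-Aware Transfer with Inexact Evaluation

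### 3.1 A Motivating Example

Suppose a fair coin sends the agent to one of two rooms, and in room $i$ only source $i$ collects a unit reward. Committing at the start to the best-looking source prevents errors from accumulating, but it has loss $1$ in the wrong room. A small loss therefore requires the agent to switch between sources.

Switching has its own cost. When two estimates are tied, a switch can lose $2\varepsilon$, and the greedy policy can make such a switch at every stage. The agent must make the valuable switches while avoiding most of the doubtful ones.

### 3.2 Generalized Policy Improvement with Memory

The *hysteresis policy* stores an incumbent $c\in[n]$, initially arbitrary, and uses the thresholds

$$\tau_h=2\varepsilon(1-2^{1-h}).$$

In state $s$ it finds a pair $(j,b)$ maximizing $\tilde Q_h^j(s,b)$. If $\tilde Q_h^j(s,b)>\tilde V_h^c(s)+\tau_h$, it plays $b$ and makes $j$ the incumbent. Otherwise it plays $\pi_h^c(s)$ and keeps $c$. It has the same computational cost as (2), and is greedy when $\varepsilon=0$.

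**Theorem 1 (Horizon-Free GPI).** *Assume (1). For every $\beta\in\mathbb R$, the hysteresis policy satisfies*

$$\mathcal L(\pi)\le4(1-2^{-H})\,\varepsilon.$$

This is strictly smaller than $2H\varepsilon$ whenever $H\ge2$ and $\varepsilon>0$. The proof, in Appendix A.1, uses only the two stated properties of $\mathcal T_h$, so it also covers other nested risk measures.

With less memory, the agent can rotate the set of incumbents that it remembers.

**Theorem 2 (GPI with Limited Memory).** *Assume (1) and let $1\le m<n$. There is a deterministic policy with $m$ memory states, built from the sources, the estimates and $\varepsilon$, such that*

$$\mathcal L(\pi)\le\Big(2H\,\frac{n-m+1}{n}+6\Big)\varepsilon.$$

### 3.3 Generalized Policy Improvement without Memory

A Markov policy cannot favor an incumbent, but it can make near-ties rare. For offsets $\theta\in\mathbb R^n$, let $\pi^\theta_h(s)$ be the action in a pair $(j,b)$ maximizing

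$$\tilde Q_h^j(s,b)+\theta_j+2\varepsilon\,\mathbf 1\{b=\pi_h^j(s)\}.\tag{4}$$

**Theorem 3 (Markov GPI).** *Assume (1) and $n\ge2$. Let $C$ be given by either of the following:*

1. *$\mathcal S$ is finite and $C=|\mathcal S|$.*
2. *There are probability measures $\nu_h$ with $P_h(\cdot\mid s,a)\le\kappa\nu_{h+1}$ for all $h,s,a$, every function $s'\mapsto r_h(s,a,s')+V^i_{h+1}(s')$ has oscillation at most $B$, and $C=\kappa e^{|\beta|(B+2\varepsilon)}$.*

*Then there are offsets $\theta$ such that*

$$\mathcal L(\pi^\theta)\le\big(4+\sqrt{8CH\log(2n)}\big)\varepsilon.$$

*They can be chosen from $\tilde V$, $\varepsilon$, $C$ and, in case 2, $\nu$. Independent exponential offsets attain the bound in expectation.*

These results improve the other GPI guarantees of [2] as well. Their Theorem 2 has the error term $2(H-h+1)\varepsilon$, and their discounted bound is $2\varepsilon/(1-\gamma)$.

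**Corollary 1.**

*(a) Suppose that $\pi^i$ is optimal for the reward $r^i$, with the same $P$ and $\beta$, and let $\delta_r=\min_i\|r-r^i\|_\infty$. The hysteresis policy satisfies*

$$Q_h^*-Q_h^\pi\le2(H-h+1)\delta_r+4\varepsilon.$$

*(b) Suppose the horizon is infinite, and stage $h$ has reward $\gamma^{h-1}r$ and evaluation error $\gamma^{h-1}\varepsilon$, with $\gamma\in(0,1)$. Hysteresis with thresholds $2\gamma^{h-1}\varepsilon$ has loss at most $4\varepsilon$. On $S$ states, a Markov policy built from the estimates has loss at most $\big(4+\sqrt{8S\log(2n)/(1-\gamma^2)}\big)\varepsilon$.*

### 3.4 Mean-Variance Generalized Policy Evaluation

Risk-aware successor features [2] use the estimate

$$\tilde Q_h^i(s,a)=\mathbb E[G]+\tfrac\beta2\operatorname{Var}[G],\tag{5}$$

where $G$ is the return from playing $a$ and then following $\pi^i$. Suppose that, from each stage and state, all possible returns lie in an interval of length $R$. The third derivative of $t\mapsto\log\mathbb Ee^{tG}$ is a third central moment under a tilted law, so its magnitude is at most $R^3/4$. By Taylor's theorem, (1) holds with $\varepsilon=\beta^2R^3/24$, and [2] gives a loss of $H\beta^2R^3/12$. This particular error accumulates much more slowly.

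**Theorem 4 (Greedy Mean-Variance GPI).** *Let $\beta<0$ and use (5) with exact moments. On any state space, the greedy policy (2) satisfies*

$$\mathcal L(\pi)\le\beta^2R^3\big(1+\sqrt H/16\big).$$

*Conversely, for every $H\ge2$ and every $\beta<0$ sufficiently close to zero, there is an instance with $R=7$ and $\mathcal L(\pi)\ge\beta^2\sqrt H/25$.*

## 4 Lower Bounds

A *transfer rule* receives everything except $P$ and returns a policy. In particular, it sees the rewards, the sources, $\varepsilon$ and the entire table $\tilde Q$. It has *amplification $K$* if $\mathcal L\le K\varepsilon$ whenever (1) holds.

**Theorem 5 (Optimality).** *Fix $\beta\in\mathbb R$, $H\ge1$ and $n\ge2$. The following hold even for finite MDPs with rewards in $[-1,1]$.*

*(a) A rule returning deterministic policies, with arbitrary dependence on the history, has $K\ge4(1-2^{-H})$.*

*(b) A rule returning deterministic policies with $m<n$ memory states has $K\ge2H(n-m+1)/n$.*

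*(c) On MDPs with $S\ge8$ states, a rule returning Markov policies, possibly stochastic, has $K\ge\frac19\min\{H,\sqrt{SH}\}$.*

Thus $n$ memory states are necessary and sufficient for deterministic horizon-free GPI, and further memory does not help. Taking $m=1$ in (b) shows that the factor $2H$ is exactly optimal for deterministic Markov policies on unrestricted state spaces. Some restriction like those in Theorem 3 is therefore needed.

## 5 Conclusion

The horizon factor in risk-aware GPI comes from forgetting which source is being followed. Remembering that source gives the optimal loss $4(1-2^{-H})\varepsilon$. Without memory, square-root growth is still possible when the state space is small, when the transitions are diffuse, or when the error is a mean-variance truncation.

Our new policies need a bound on $\varepsilon$ and access to the sources' actions. A factor $\sqrt{\log n}$ separates the two Markov bounds, and we have not determined the optimal constants for randomized policies with memory. Theorem 4 covers truncation error only; errors in learned moments are covered by Theorems 1–3.

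## A Proofs of Theoretical Results

### A.1 Proofs of Theorems 1 and 2

Write $V_h^\pi(s,c)$ for the utility on entering stage $h$ with incumbent $c$. Throughout, $(j,b)$ is the pair finally selected, so keeping the incumbent means $(j,b)=(c,\pi_h^c(s))$.

*Proof of Theorem 1.* Let

$$D_h=\sum_{t=h}^H(2\varepsilon-\tau_t)=4\varepsilon(2^{1-h}-2^{-H}).$$

We show by backward induction that $V_h^\pi(s,c)\ge V_h^c(s)-D_h$. This is trivial at $H+1$. Assuming it at $h+1$,

$$V_h^\pi(s,c)=\big(\mathcal T_hV_{h+1}^\pi(\cdot,j)\big)(s,b)\ge Q_h^j(s,b)-D_{h+1}.\tag{6}$$

If the incumbent's pair is kept, then $Q_h^j(s,b)=V_h^c(s)$. Otherwise the threshold test and (1) give $Q_h^j(s,b)\ge V_h^c(s)-(2\varepsilon-\tau_h)$. This completes the induction.

In both cases the selected estimate is within $\tau_h$ of the largest estimate. Hence $Q_h^j(s,b)\ge V_h^{\max}(s)-2\varepsilon-\tau_h$. By (6), the loss is at most

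$$2\varepsilon+\tau_h+D_{h+1}=4(1-2^{-H})\varepsilon.\qquad\square\tag{7}$$

*Proof of Theorem 2.* Let $k=n-m+1$. Cut the cyclic sequence $1,\dots,n,1,\dots$ into consecutive blocks $I_1,\dots,I_H$ of length $k$, and set

$$w_h(i)=2\varepsilon\,|\{t\ge h:i\in I_t\}|\le2\varepsilon\lceil Hk/n\rceil.$$

On entering stage $h$, the policy remembers the incumbent $c$ if $c\notin I_h$, and stores a blank otherwise. This takes $n-k+1=m$ memory states.

Give the pair $(i,a)$ the score $\tilde Q_h^i(s,a)-w_{h+1}(i)$. If $c$ is remembered and $(c,\pi_h^c(s))$ is within $2\varepsilon$ of the best score, select it. Otherwise select a best-scoring pair.

We claim that $V_h^\pi(s,c)\ge V_h^c(s)-w_h(c)$. Assuming this at $h+1$, we get, as in (6),

$$V_h^\pi(s,c)\ge Q_h^j(s,b)-w_{h+1}(j).$$

By (1), the right side is at least $V_h^c(s)-w_{h+1}(c)$ if $c\notin I_h$, and at least $V_h^c(s)-w_{h+1}(c)-2\varepsilon$ if $c\in I_h$. This proves the claim.

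The right side is also at least $Q_h^i(s,a)-w_{h+1}(i)-4\varepsilon$ for every $(i,a)$. So the loss is at most $4\varepsilon+2\varepsilon\lceil Hk/n\rceil$. $\square$

### A.2 Proofs of Theorem 3 and Corollary 1

Assume $\varepsilon>0$; otherwise $\theta=0$ suffices. In case 1, let $\nu_h$ be uniform. Let $\operatorname{gap}_h(s)$ be the difference between the two largest of the $n$ numbers $\tilde V_h^i(s)+\theta_i$. Define

$$g_h=(2\varepsilon-\operatorname{gap}_h)_+,\qquad G_h=C\int g_h\,d\nu_h,\qquad\Gamma(\theta)=\max_i\theta_i-\min_i\theta_i+\sum_{h=2}^HG_h.$$

**Lemma 1.** *For every $\theta$, $\mathcal L(\pi^\theta)\le4\varepsilon+\Gamma(\theta)$.*

*Proof.* Write $\pi=\pi^\theta$ and $\Phi_h=\max_i(V_h^i+\theta_i)$. The pair $(j,b)$ selected by (4) satisfies

$$Q_h^j(s,b)+\theta_j\ge\Phi_h(s)-g_h(s).\tag{8}$$

Indeed, if $b\ne\pi_h^j(s)$, then $\tilde Q_h^j(s,b)+\theta_j\ge\tilde V_h^i(s)+\theta_i+2\varepsilon$ for all $i$. If $b=\pi_h^j(s)$, then $\tilde V_h^j(s)+\theta_j\ge\tilde V_h^i(s)+\theta_i+\operatorname{gap}_h(s)$ for all $i\ne j$. In either case (1) gives (8).

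Next, for $2\le h\le H$,

$$\mathcal T_{h-1}(\Phi_h-g_h)\ge\mathcal T_{h-1}\Phi_h-G_h.\tag{9}$$

In case 1 this follows from $\max_sg_h(s)\le G_h$. In case 2, the function $Z=r_{h-1}(s,a,\cdot)+\Phi_h$ is a maximum of functions of oscillation at most $B$, so its oscillation is also at most $B$. Since $0\le g_h\le2\varepsilon$, for $t\in[0,1]$ we have

$$-\frac{d}{dt}U_\beta[Z-tg_h]=\frac{\mathbb E[g_he^{\beta(Z-tg_h)}]}{\mathbb E[e^{\beta(Z-tg_h)}]}\le e^{|\beta|(B+2\varepsilon)}\,\mathbb E g_h\le G_h.$$

Integrating over $t$ gives (9).

Put $E_h=\max_i\theta_i+\sum_{t=h+1}^HG_t$. We claim that $Q_h^\pi\ge Q_h^i+\theta_i-E_h$ for every $i$. This holds at $H$, where $Q_H^\pi=Q_H^i$. If it holds at $h$, then (8) gives

$$V_h^\pi(s)\ge Q_h^j(s,b)+\theta_j-E_h\ge\Phi_h(s)-g_h(s)-E_h.\tag{10}$$

Applying $\mathcal T_{h-1}$, then (9), then $\Phi_h\ge V_h^i+\theta_i$, proves the claim at $h-1$.

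Finally, (1) and (4) give $Q_h^j(s,b)+\theta_j\ge V_h^{\max}(s)+\min_i\theta_i-4\varepsilon$. Insert this in the first inequality of (10). $\square$

*Proof of Theorem 3.* Let the $\theta_i$ be independent exponentials with mean $\mu$. Their expected range is $\mu\sum_{k=1}^{n-1}1/k\le\mu\log(2n)$.

Fix $h,s$. Let $A_i(u)$ be the event that $\tilde V_h^i(s)+\theta_i$ exceeds each of the other $n-1$ numbers by at least $u$. Conditioning on the other offsets and using the exponential tail gives

$$\mathbb P(A_i(u))\ge e^{-u/\mu}\,\mathbb P(A_i(0)).$$

The events $A_i(u)$ are disjoint for $u>0$, and some $A_i(0)$ always occurs. Hence $\mathbb P(\operatorname{gap}_h(s)<u)\le u/\mu$. Integrating over $u\in[0,2\varepsilon]$ gives $\mathbb Eg_h(s)\le2\varepsilon^2/\mu$. Therefore

$$\mathbb E\,\Gamma(\theta)\le\mu\log(2n)+2CH\varepsilon^2/\mu.$$

At $\mu=\varepsilon\sqrt{2CH/\log(2n)}$, the right side is $\varepsilon\sqrt{8CH\log(2n)}$. Choose any $\theta$ with $\Gamma(\theta)$ at most this value and apply Lemma 1. The function $\Gamma$ depends only on the data listed in the theorem. $\square$

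*Proof of Corollary 1.* (a) Let $i$ attain $\delta_r$. Returns from stage $h$ under $r$ and $r^i$ differ pathwise by at most $(H-h+1)\delta_r$, and hence so do the utilities of any policy. Optimality of $\pi^i$ gives $Q_h^i\ge Q_h^*-2(H-h+1)\delta_r$. Now use (3).

(b) Use $\varepsilon_h=\gamma^{h-1}\varepsilon$ in place of $\varepsilon$ at stage $h$. For hysteresis, $\tau_h=2\varepsilon_h$ makes every $D_h$ zero. All utilities at stage $N$ are uniformly $O(\gamma^N)$. Thus the induction claims in Theorem 1 and Lemma 1 hold at stage $N$ with an additive slack $O(\gamma^N)$. This slack passes unchanged through the backups, and we let $N\to\infty$. In the bound on $\mathbb E\,\Gamma$, replace $H\varepsilon^2$ by $\sum_h\varepsilon_h^2=\varepsilon^2/(1-\gamma^2)$. $\square$

### A.3 Proof of Theorem 4

**Upper bound.** The loss never exceeds $R$, so assume $|\beta|R\le1$. Fix a starting state and take the starting stage to be $1$; later stages only shorten the horizon. Shift and scale so that total returns lie in $[0,1]$. The criterion (5) becomes

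$$J(X)=\mathbb EX-\lambda\operatorname{Var}X,\qquad\lambda=|\beta|R/2\le1/2.$$

For $X\in[0,1]$ we have $J(X)\in[0,1]$, because $\operatorname{Var}X\le\mathbb EX$.

Run the greedy policy. Let $G$ be its total return, $(j_t,a_t)$ its maximizing pair at stage $t$, and $\mathbb E_t$ the expectation given the history up to $s_t$. Consider the total return, including past rewards, that would result from playing $a_t$ and then following $\pi^{j_t}$. Let $F_t$ be its law given the history up to $s_t$, and $F_t'$ its law given also $s_{t+1}$. Put $J_t=J(F_t)$, $J_t'=J(F_t')$ and $J_{H+1}=G$.

Continuing with $\pi^{j_t}$ is one of the candidates at the next stage, and $J_H'=G$. Hence

$$J_{t+1}\ge J_t'.\tag{11}$$

Let $\sigma_t$ and $\rho_t$ be the standard deviations, under $\mathbb E_t$, of the mean of $F_t'$ and of $J_t'$ respectively. The law of total variance gives

$$\mathbb E_tJ_t'=J_t+\lambda\sigma_t^2.\tag{12}$$

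The variance of $F_t'$ lies in $[0,1/4]$, so its own standard deviation is at most $1/8$. Thus $|\sigma_t-\rho_t|\le\lambda/8$, and

$$\sigma_t^2\ge\rho_t^2-\lambda\rho_t/4.\tag{13}$$

By (11), (12) and nonnegativity, $\mathbb E_tJ_{t+1}^2\ge J_t^2+\rho_t^2$. Summing gives $\mathbb E\sum_t\rho_t^2\le1$. By Cauchy–Schwarz, $\mathbb E\sum_t\rho_t\le\sqrt H$.

Let $u(x)=x-\lambda(x-J_1)^2$, so that $u'\ge1-2\lambda\ge0$ on $[0,1]$. By (11)–(13),

$$\begin{aligned}\mathbb E_tu(J_{t+1})&\ge\mathbb E_tu(J_t')=u(J_t+\lambda\sigma_t^2)-\lambda\rho_t^2\\&\ge u(J_t)+\lambda(1-2\lambda)\sigma_t^2-\lambda\rho_t^2\\&\ge u(J_t)-\lambda^2(2\rho_t^2+\rho_t/4).\end{aligned}$$

Sum over $t$ and use $\operatorname{Var}G\le\mathbb E(G-J_1)^2$ to obtain

$$J(G)\ge\mathbb Eu(G)\ge J_1-\lambda^2(2+\sqrt H/4).$$

In the original units, $J_1=\max_{i,a}\tilde Q_1^i(s_1,a)$ and the deficit is $\beta^2R^3(1/2+\sqrt H/16)$. Converting both sides to entropic utilities costs at most $\beta^2R^3/12$, which proves the bound.

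**Lower bound.** Let $k=\lfloor\sqrt{H-1}\rfloor\ge\sqrt H/2$, $\delta=1/k$ and $\lambda=-\beta/2\in(0,\delta/2)$. The nonterminal states are pairs $(y,v)$ with $y\in\delta\mathbb Z\cap[-2,2]$ and $v\in\{0,1\}$. Start at $(0,0)$. There are two actions.

- *Stop* ends the episode with reward $y+v(\lambda+Z)$, where $Z=\pm1$ is a fair coin.
- *Go* pays $c=\lambda\delta^2-\lambda^2\delta/2$ and moves to $(y+\delta,0)$ or $(y-\delta,1)$ with equal probability.

When $|y|=2$ or $h>k^2$, both actions stop. All returns lie in $[-3,4]$. The only source always stops, and has utility $0$ at the start.

The estimate (5) for stopping is $y$. Where going is possible, its estimate is

$$y+c-\lambda(\delta-\lambda/2)^2=y+\lambda^2(2\delta-\lambda)/4>y.$$

So the greedy policy goes until it is forced to stop, after $N$ steps, at some state $(y_N,v_N)$. Kolmogorov's inequality gives $\mathbb EN\ge3k^2/4$. The law of $N$ does not depend on $\lambda$.

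Let $\lambda\to0$ with $k$ fixed. Put

$$c_0=\frac{\log\cosh(2\lambda\delta)}{2\lambda}=\lambda\delta^2+O(\lambda^3),\qquad X=y_N+c_0N.$$

Optional stopping gives $\mathbb Ee^{\beta X}=1$. Also $z=U_\beta[\lambda+Z]=O(\lambda^3)$. Integrating out $Z$ gives $U_\beta[G]=U_\beta[X+Y]$, where

$$Y=(c-c_0)N+v_Nz=-\lambda^2\delta N/2+O(\lambda^3).$$

Since $\beta<0$, Jensen's inequality under the density $e^{\beta X}=1+O(\lambda)$ yields

$$U_\beta[G]\le\mathbb E[e^{\beta X}Y]\le-\tfrac38\lambda^2k+O(\lambda^3).$$

The loss is therefore at least $(3/64-o(1))\beta^2\sqrt H$. $\square$

### A.4 Proof of Theorem 5

We first take $\beta=0$ and $\varepsilon=1$, with no normalization of the rewards. The next lemma fixes the rule's input while leaving the true values free.

**Lemma 2.** *Let $X$ be a finite set, let $x_h:X\times[n]\to\mathbb R$ for $h\in[H]$, and let $\zeta>0$. There is an input whose state space consists of $X$ and $n+2$ further states, with actions $[n]$ and sources $\pi^i\equiv i$, that has the following property.*

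*For any $v_h$ with $\|v_h-x_h\|_\infty\le1$ and any maps $\phi_h:[n]\to X$, there are transitions satisfying (1) such that:*

- *from $X$, action $a$ at stage $h<H$ leads to $\phi_{h+1}(a)$ with positive probability;*
- *for every policy, every $i$ and every history $\omega$ ending in $s_h\in X$,*

$$V_h^i(s_h)-V_h^\pi(\omega)\ge\mathbb E\sum_{t=h}^H\big[v_t(s_t,a_{t-1})-v_t(s_t,a_t)\big]-\zeta.\tag{14}$$

*In (14), $a_{h-1}$ is read as $i$, and the policy is run along $s_{t+1}=\phi_{t+1}(a_t)$.*

*Proof.* Let $D=1+\max_h\|x_h\|_\infty$, choose $\eta\in(0,1)$ with $2DH^2\eta\le\zeta$, and put $M=6nD/\eta$. Add absorbing states $\oplus,\ominus$ and $n$ traps. A transition from $X$ to $\oplus$ pays $M$, and one from $X$ to $\ominus$ pays $-M$. In trap $j$ all actions lead to $\oplus$, and action $j$ pays $-M$. All other rewards are zero.

On $X$, set $\tilde Q_h^j(s,a)=x_h(s,a)$ if $j=a$ or $h=H$, and $\tilde Q_h^j(s,a)=-3D$ otherwise. On the added states use the exact values. This input does not depend on $v$ or $\phi$.

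For $s\in X$, $h<H$ and an action $a$, write $y_j=(1-\eta)v_{h+1}(\phi_{h+1}(a),j)$. Move to $\phi_{h+1}(a)$ with probability $1-\eta$, and to each trap $j\ne a$ with probability

$$p_j=\frac{3D+y_j+v_h(s,a)-y_a}{M}\in[0,\eta/n].$$

The remaining mass is at least $\eta/n=6D/M$. Split it between $\oplus$ and $\ominus$ so that the expected immediate reward is $v_h(s,a)-y_a\in[-2D,2D]$. At stage $H$, split all the mass between these two states so that the expected reward is $v_H(s,a)$.

Backward induction gives $Q_h^j(s,a)=v_h(s,a)$ if $j=a$ or $h=H$, and $Q_h^j(s,a)=-3D$ otherwise. So (1) holds.

Let $\Delta_t$ be $v_t(s_t,a_t)$ minus the policy's expected return from stage $t$, given the history and $a_t$. Then $\Delta_H=0$. No policy earns a positive return from an added state, so

$$\Delta_t\ge(1-\eta)\,\mathbb E\big[v_{t+1}(s_{t+1},a_t)-v_{t+1}(s_{t+1},a_{t+1})+\Delta_{t+1}\big],$$

where the expectation is over $a_{t+1}$. Unrolling gives the sum in (14) with weights $(1-\eta)^{t-h}$. Removing the weights changes it by at most $2DH^2\eta\le\zeta$. $\square$

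For a deterministic policy, choose any $s_1,\dots,s_H\in X$ and let $a_1,\dots,a_H$ be its responses. Take $\phi_t\equiv s_t$. Let $v_t=x_t+1$, except that $v_t(s_t,a_t)=x_t(s_t,a_t)-1$. The chosen history has positive probability, and the summands in (14) become

$$x_t(s_t,a_{t-1})-x_t(s_t,a_t)+2\cdot\mathbf 1\{a_{t-1}\ne a_t\}.\tag{15}$$

In parts (a) and (c) we use two sources. Larger $n$ follows by duplicating one of them.

**Part (a).** Let $X=\{1,2\}$ and $x_h(s,i)=\tau_h\mathbf 1\{i=s\}$. Present $s_1=1$ and then $s_t=3-a_{t-1}$. Let $h$ be the last stage with $a_h\ne s_h$, or $h=1$ if there is none. Apply (14) at stage $h$ with $i=3-a_h$.

The first summand is $2+\tau_h$, where the exceptional case uses $\tau_1=0$. Each later summand is $2-\tau_t$. By (7), the total is $4(1-2^{-H})$.

**Part (b).** Let $\xi$ be the reciprocal of a positive integer. Take $X=(\xi\mathbb Z\cap[-2,4H])^n$, with $x_h(s,i)$ the $i$-th coordinate of $s$. Let $W_h(i,c)$ be the largest sum of (15) from stage $h$ on, over state sequences, when the memory is $c$ and $a_{h-1}$ is read as $i$.

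Starting from $w_{H+1}=0$, we construct grid vectors $w_h\in[0,4(H-h+1)]^n$ such that $W_h(i,c)\ge w_h(i)$ for all $i,c$.

Write $w=w_{h+1}$ and fix a memory $c$. Let $b$ be the policy's action at stage $h$ in state $w$, and let $e_b$ be the corresponding unit vector. Let $\lambda$ be the largest multiple of $\xi$ in $[0,2]$ for which the action in state $w-\lambda e_b$ is $b$.

- If $i\ne b$, presenting $w-\lambda e_b$ gives $W_h(i,c)\ge w(i)+2+\lambda$.
- If $i=b$ and $\lambda<2$, presenting $w-(\lambda+\xi)e_b$ produces another action. This gives $W_h(i,c)\ge w(i)+2-\lambda-\xi$.
- If $i=b$ and $\lambda=2$, presenting $w$ gives $W_h(i,c)\ge w(i)$.

Thus $W_h(i,c)\ge w(i)+u(i,c)$, where $u(i,c)=2+\lambda$ for $i\ne b$ and $u(b,c)=(2-\lambda-\xi)_+$. Set $w_h(i)=w(i)+\min_cu(i,c)$.

Group the indices $i$ by a memory value attaining this minimum. A group of size $g\ge2$ contributes at least

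$$(g-1)(2+\lambda)+2-\lambda-\xi\ge2g-\xi.$$

Because $m<n$, at most $m-1$ groups are singletons, and their contributions are nonnegative. So $\sum_iw_h(i)$ grows by at least $2(n-m+1)-m\xi$ per stage. Some $i$ therefore has

$$w_1(i)\ge\frac Hn\big(2(n-m+1)-m\xi\big),$$

and $\xi$ can be arbitrarily small.

**Part (c).** Let $X$ consist of two *safe* states and $S'=S-6\ge S/4$ *probe* states, so that Lemma 2 gives $S$ states in all. Put $N=\min\{H,\sqrt{HS'/2}\}\ge1$, and let $q=2L-1$ be the largest odd integer not exceeding $N$. Then

$$q\lceil q/S'\rceil\le H,\qquad L\ge N/3\ge\tfrac19\min\{H,\sqrt{SH}\}.$$

Every $x_h(s,\cdot)$ has the form $(y,0)$. The safe states have $y=L$ and $y=-L$. Divide the stages into $q$ consecutive blocks, each of length at least $\lceil q/S'\rceil$. Within each block, let every integer $y$ with $|y|<L$ occur at some probe state.

Given a Markov policy, we choose $\phi_h$ and $v_h$ backward in time. Let $W_h(i)$ be the expected sum in (14) started at $s=\phi_h(i)$, so that

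$$W_h(i)=\sum_a\pi_h(a\mid s)\big[v_h(s,i)-v_h(s,a)+W_{h+1}(a)\big].$$

We maintain integers $w_h(i)\in[0,L]$ with $w_h(i)\le W_h(i)$, starting from $w_{H+1}=0$.

By default, $v_h=x_h$ and $\phi_h(i)$ is the safe state that favors $i$. Then $W_h(i)\ge w_{h+1}(i)$, and we set $w_h=w_{h+1}$.

Suppose now that $\max_iw_{h+1}(i)<L$ and that some probe $s$ at stage $h$ has $y=w_{h+1}(1)-w_{h+1}(2)$. Choose an action $i$ that has probability at most $1/2$ there. Change the default by setting

$$\phi_h(i)=s,\qquad v_h(s,i)=x_h(s,i)+1,\qquad v_h(s,3-i)=x_h(s,3-i)-1.$$

The bracket in the recursion is at least $w_{h+1}(i)+2\cdot\mathbf 1\{a\ne i\}$. We may therefore set $w_h(i)=w_{h+1}(i)+1$.

As long as $\max_iw(i)<L$, every block produces such an increment: otherwise $w$ would be constant on the block, and its difference would occur at a probe. After $2L-1$ increments some coordinate has reached $L$. Hence $\max_iW_1(i)\ge L$.

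**General $\beta$ and bounded rewards.** Each part has produced a fixed input on which every policy in the stated class has loss at least $K_0$ for some admissible transitions. Here $K_0$ can be taken arbitrarily close to the claimed bound.

Multiply the rewards and estimates by $\alpha\le1/M$. A trajectory has at most one nonzero reward, so all returns lie in $[-\alpha M,\alpha M]$. By Hoeffding's lemma, each entropic utility differs from the corresponding expectation by at most $d=|\beta|\alpha^2M^2/2$.

Give the rule this scaled input with $\varepsilon=\alpha+d$, and apply the construction to the policy it returns. Then (1) holds and the loss is at least $\alpha K_0-2d$. Thus $K(\alpha+d)\ge\alpha K_0-2d$. Letting $\alpha\to0$ gives $K\ge K_0$. $\square$
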